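# Accelerated Model Averaging for Distributed Mini-batch Training

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li, Zhang, Chen and Smola proved that solving a conservatively regularized subproblem on each mini-batch gives error $\mathcal O(1/\sqrt N)$ after $N$ examples. Their theorem needs a Bregman divergence assumption, and it does not cover their distributed algorithm, in which $M$ machines solve local subproblems and average the solutions. We show that this algorithm gains nothing from additional machines in the worst case, and we repair it by extrapolating the center of the conservative penalty. With $b$ examples per machine and $T$ rounds of averaging, the error is $\mathcal O(AD/\sqrt{MbT}+AD/(\sqrt b\,T))$, where $A^2$ bounds the gradient variance and $D$ the distance to a solution. No Bregman, smoothness or Lipschitz condition is required. For Lipschitz losses, the second term improves the best dimension-free bound known to us by a factor of at least $\sqrt b$. We obtain the analogous rate for strongly convex losses. Both rates are optimal, up to factors logarithmic in $M$, among randomized algorithms that solve local subproblems.

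## 1. INTRODUCTION

When a model is trained on many machines, synchronization is often more expensive than computation. Large mini-batches make synchronization rare, but a single gradient step extracts little from a large mini-batch. Li, Zhang, Chen and Smola [12] therefore proposed to minimize the mini-batch loss plus a quadratic *conservative penalty*. Their main theorem gives error $\mathcal O(AD/\sqrt N)$ after $N$ examples.

Two restrictions separate this theorem from its intended use. First, it assumes an inequality between Bregman divergences. That inequality is verified only when the penalty coefficient exceeds the smoothness constant, which limits the mini-batch size [16]. Second, the subproblem must be solved over the *whole* mini-batch. When the mini-batch is spread over $M$ machines, this is itself a distributed problem. The algorithm actually run in [12], called EMSO, averages $M$ local solutions instead, and was given no guarantee.

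Later work addressed these issues in part. Wang, Wang and Srebro [16] replaced the Bregman assumption by $G$-Lipschitz continuity and obtained $\mathcal O(GD/\sqrt N)$. They still solve the pooled subproblem, and they bound its communication cost only for least squares. With one synchronization per mini-batch, accelerated SGD has error $\mathcal O(LD^2/T^2+AD/\sqrt N)$ on $L$-smooth objectives [5, 9]. Without smoothness, the best dimension-free bound that we know is that of Woodworth et al. [19]:

$$\mathcal O\left(\min\left\{\frac{GD}{\sqrt{bT}},\ \frac{GD}{T}+\frac{GD}{\sqrt N}\right\}\right),\qquad N=MbT. \tag{1}$$

In both cases, the number of rounds needed to make full use of the machines grows polynomially with $N$.

This paper shows that the number of rounds need only depend on the number of machines. The main observation concerns the bias of model averaging. The averaged update is an *unbiased* gradient step on a smooth convex surrogate. The gap between this surrogate and the Moreau envelope of the objective is controlled by the variance of a local mini-batch. We can therefore add momentum and pay for the bias only once. Our contributions are as follows:

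- We extend the main theorem of [12] to $M$ machines with one averaging step per mini-batch, and drop its Bregman assumption. The error is $\mathcal O(AD/\sqrt N)$ for every $b$ as soon as $T\ge M$. For example, when $b=M=T$ the rate improves from $N^{-1/3}$ in (1) to $N^{-1/2}$.
- For $\lambda$-strongly convex losses and $T\ge M$ the error is $\mathcal O(A^2/(\lambda N))$, with no logarithmic factor and no dependence on the starting point.
- If each machine keeps its data between rounds, $\mathcal O(\sqrt M\log M)$ rounds suffice for the convex rate.
- We prove that $\Omega(M/\log^2M)$ and $\Omega(\sqrt M/\log M)$ rounds are necessary with fresh and with stored data, respectively. We also show that plain averaging has no worst-case speedup under any penalty schedule.

## 2. ALGORITHM

We consider the problem

$$\min_{w\in\Omega}\phi(w),\qquad \phi(w)=\frac1n\sum_{i=1}^n\phi_i(w),$$

where $\Omega\subseteq\mathbb R^d$ is nonempty, closed and convex. Each $\phi_i$ is finite and convex on an open convex set containing $\Omega$, and is $\lambda$-strongly convex on $\Omega$ for some $\lambda\ge0$. All norms are Euclidean.

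A mini-batch $I$ is a list of independent uniform indices, and $\phi_I=|I|^{-1}\sum_{i\in I}\phi_i$. Our upper bounds also hold, with the same proofs, if each mini-batch is a uniform subset of the required size. Throughout, $b$ is the mini-batch size *per machine*.

### 2.1 Conservative Updates and Model Averaging

For $y\in\mathbb R^d$ and $\gamma\ge0$ with $\gamma+\lambda>0$, the conservative subproblem has the solution

$$p_I^\gamma(y)=\operatorname*{argmin}_{w\in\Omega}\Big[\phi_I(w)+\frac\gamma2\|w-y\|^2\Big].$$

Theorem 1 of [12] concerns the update $w_t=p_{I_t}^{\gamma_t}(w_{t-1})$ with $\gamma_t=\gamma+\lambda(t-1)$. Writing $D_f$ for the Bregman divergence of $f$, it assumes

$$\mathbf E\,D_\phi(w_t;w_{t-1})\le\mathbf E\Big[D_{\phi_{I_t}}(w_t;w_{t-1})+\frac{\gamma_t}2\|w_t-w_{t-1}\|^2\Big] \tag{2}$$

and concludes that

$$\sum_{t=1}^T\mathbf E[\phi(w_t)-\phi(w_*)]\le\frac\gamma2\|w_*-w_0\|^2+\frac{A^2}b\sum_{t=1}^T\frac1{\gamma_t}.$$

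In the distributed version, machine $m$ has its own mini-batch $I_{t,m}$ and

$$w_t=\frac1M\sum_{m=1}^Mp_{I_{t,m}}^{\gamma_t}(w_{t-1}). \tag{3}$$

One might expect the same bound for (3), with $Mb$ in place of $b$. Section 4.1 shows that this fails even for linear losses.

### 2.2 Accelerated Model Averaging

We keep the local solves and the averaging, but center the penalty at an extrapolated point. Given $\gamma\ge0$ with $\gamma+\lambda>0$, define

$$\Lambda_t=\gamma+\frac{\lambda(t^3-t)}{12},\qquad\gamma_t=\frac{t+2}{t(t+1)}\Lambda_t,\qquad\beta_t=\frac{t-2}{t+2}\cdot\frac{\Lambda_{t-1}}{\Lambda_t}\quad(t\ge2). \tag{4}$$

Since $\phi$ may be arbitrarily steep, a point close to a good solution can still have a large loss. A short finishing stage on one machine corrects this. It uses the multipliers

$$q_j=2^{\,2^{j-1}+2j-3},\qquad\text{that is,}\quad 1,\ 8,\ 128,\ 2^{13},\ 2^{23},\ 2^{41},\ 2^{75},\dots$$

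Its length $\ell$ is specified in Section 2.3.

> **Algorithm 1** Accelerated model averaging
>
> **Input:** $w_0\in\Omega$ and the coefficients (4)
>
> 1. **for** $t=1,\dots,T$ **do**
> 2. &emsp; set $y_t=w_0$ if $t=1$, and $y_t=w_{t-1}+\beta_t(w_{t-1}-w_{t-2})$ otherwise
> 3. &emsp; each machine $m$ draws an independent mini-batch $I_{t,m}$ of size $b$
> 4. &emsp; average the local solutions: $w_t=\frac1M\sum_mp^{\gamma_t}_{I_{t,m}}(y_t)$
> 5. **end for**
> 6. **return** $\hat w=\mathrm{Finish}(w_T,\gamma_{T+1})$

> **Algorithm 2** $\mathrm{Finish}(v_0,c)$, on one machine and without communication
>
> 1. **for** $j=1,\dots,\ell$ **do**
> 2. &emsp; draw an independent mini-batch $J_j$ of size $\lceil b/2^j\rceil$ and set $v_j=p_{J_j}^{cq_j}(v_{j-1})$
> 3. **end for**
> 4. **return** $v_\ell$

### 2.3 Theoretical Analysis

Besides convexity, we use only the variance bound of [12]. We state it so that it also covers nondifferentiable losses.

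**ASSUMPTION 1.** *There is $A>0$ such that for every $w\in\Omega$ and $g\in\partial\phi(w)$ there are $g_i\in\partial\phi_i(w)$ with*

$$\frac1n\sum_ig_i=g\qquad\text{and}\qquad\frac1n\sum_i\|g_i-g\|^2\le A^2.$$

For differentiable losses this is the constant $A$ of [12]. For $G$-Lipschitz losses one may take $A=G$, although a much smaller value can be valid.

Let $\kappa\ge1$ be any number such that every $\phi_i-\phi$ is $\kappa A$-Lipschitz on $\Omega$. This is not a further assumption, since $\kappa=\sqrt n$ always works. Indeed, Assumption 1 gives $\|g_i-g\|\le\sqrt nA$, which bounds the derivative of $\phi_i-\phi$ at almost every point of any segment in $\Omega$. For $G$-Lipschitz losses, $\kappa=\max\{1,2G/A\}$ also works, whatever the value of $n$.

We let $\ell$ be the first index with $q_\ell\ge2\kappa b$. Then $\ell\le2+\log_2\log_2(2\kappa b)$, and $\ell\le7$ suffices whenever $n,b\le10^{14}$. The finishing stage uses fewer than $b+\ell$ examples.

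**THEOREM 1.** *Let Assumption 1 hold, let $M,b,T\ge1$, and let $w_*\in\Omega$.*

*(a) Suppose $\lambda=0$ and $\|w_*-w_0\|\le D$ with $D>0$. Choose*

$$\gamma=\frac{A(T+1)}{3D}\sqrt{\frac{2T(T+2)}{b}\Big(\frac{T+1}{5M}+17\Big)}.$$

*Then the output of Algorithm 1 satisfies*

$$\mathbf E\,\phi(\hat w)-\phi(w_*)\le\frac{2AD}{\sqrt{MbT}}+\frac{18AD}{\sqrt b\,T}.$$

*(b) Suppose $\lambda>0$ and choose $\gamma=0$. Then*

$$\mathbf E\,\phi(\hat w)-\phi(w_*)\le\frac{12A^2}{\lambda MbT}+\frac{240A^2}{\lambda bT^2}.$$

In terms of $N=MbT$, the two bounds are

$$\frac{AD}{\sqrt N}\Big(2+18\sqrt{M/T}\Big)\qquad\text{and}\qquad\frac{A^2}{\lambda N}\Big(12+240\,M/T\Big).$$

Thus once $T\ge M$, a single averaging step per mini-batch gives the statistically optimal rate, however large the mini-batches are.

For $M=1$ we recover the convex rate of [12] without (2), and we remove the factor $\log T$ from the strongly convex rate. Our numerical constants are larger than those of [12], and we bound the error of the returned point rather than a sum over iterates.

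### 2.4 Proof of Theorem 1

Put $\sigma^2=A^2/b$ and define the Moreau envelope

$$\phi_I^\gamma(y)=\min_{w\in\Omega}\Big[\phi_I(w)+\frac\gamma2\|w-y\|^2\Big].$$

Let $\phi^\gamma(y)$ and $\bar p^\gamma(y)$ denote the minimum and the minimizer when $\phi$ replaces $\phi_I$. Our surrogate objective is

$$F^\gamma(y)=\mathbf E_I\,\phi_I^\gamma(y),\qquad|I|=b.$$

Note that $F^\gamma(w)\le\phi(w)$ for $w\in\Omega$.

We use four lemmas, all proved in the Appendix. The first compares a mini-batch subproblem with the full one, and the second records the curvature of the envelope. The third describes one round of averaging. The fourth converts a bound on the surrogate into a bound on $\phi$. In the first three, $\mu=\gamma+\lambda>0$.

**LEMMA 1.** *For fixed $y$ and a mini-batch $I$ of size $s$,*

$$\mathbf E\|p_I^\gamma(y)-\bar p^\gamma(y)\|^2\le\frac{A^2}{s\mu^2},\qquad0\le\phi^\gamma(y)-\mathbf E\,\phi_I^\gamma(y)\le\frac{A^2}{2s\mu}.$$

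**LEMMA 2.** *For all $u,y\in\mathbb R^d$,*

$$\frac{\lambda\gamma}{2\mu}\|u-y\|^2\le\phi_I^\gamma(u)-\phi_I^\gamma(y)-\gamma\langle y-p_I^\gamma(y),u-y\rangle\le\frac\gamma2\|u-y\|^2.$$

*Hence $\nabla\phi_I^\gamma(y)=\gamma(y-p_I^\gamma(y))$, and both $\phi_I^\gamma$ and $F^\gamma$ are $\gamma$-smooth and $(\lambda\gamma/\mu)$-strongly convex on $\mathbb R^d$.*

**LEMMA 3.** *Fix $u,y\in\mathbb R^d$ and $\gamma'>0$. Let $w$ be the average of $M$ independent copies of $p_I^\gamma(y)$ with $|I|=b$. Then*

$$\mathbf E\Big[F^{\gamma'}(w)+\frac\gamma2\|w-u\|^2\Big]\le F^\gamma(u)+\frac{\gamma^2}{2\mu}\|y-u\|^2+\frac{\sigma^2}{2\mu^2}\Big[(\gamma'-\gamma)_++\frac{\gamma+\gamma'}M\Big].$$

When $\gamma'\le\gamma$, the entire error term in Lemma 3 carries the factor $1/M$. This matters because momentum amplifies the error of every round.

**LEMMA 4.** *For $x\in\mathbb R^d$ and $c>0$,*

$$\mathbf E\,\phi(\mathrm{Finish}(x,c))\le F^c(x)+\frac{17\sigma^2}c.$$

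**PROOF OF THEOREM 1.** Let

$$\theta_t=\frac3{t+2},\qquad W_t=t(t+1)(t+2),\qquad\mu_t=\gamma_t+\lambda.$$

Then $(1-\theta_t)W_t=W_{t-1}$ and $W_t\theta_t^2\gamma_t=9\Lambda_t$. Define

$$z_t=w_{t-1}+\frac{w_t-w_{t-1}}{\theta_t},\qquad u_t=(1-\theta_t)w_{t-1}+\theta_tw_*,$$

so that $w_t-u_t=\theta_t(z_t-w_*)$. Finally set $P_0=\frac{9\gamma}2\|w_0-w_*\|^2$ and

$$P_t=W_t\,\mathbf E\big[F^{\gamma_{t+1}}(w_t)-\phi(w_*)\big]+\frac{9\Lambda_t}2\mathbf E\|z_t-w_*\|^2,$$

$$\varepsilon_t=\frac{\sigma^2}{2\mu_t^2}\Big[(\gamma_{t+1}-\gamma_t)_++\frac{\gamma_t+\gamma_{t+1}}M\Big].$$

We claim that

$$P_t\le P_{t-1}+W_t\varepsilon_t. \tag{5}$$

Both $u_t$ and $y_t$ are determined before round $t$. We may therefore apply Lemma 3 to them conditionally on the past, with coefficients $\gamma_t$ and $\gamma_{t+1}$. For $t=1$ this gives (5) directly, because $u_1=w_*$, $y_1=w_0$ and $W_1\gamma_1^2/\mu_1\le9\gamma$.

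For $t\ge2$ put $r_t=\Lambda_{t-1}/\Lambda_t\in[0,1]$. Since $z_{t-1}-w_{t-1}=\frac{t-2}3(w_{t-1}-w_{t-2})$, the definition of $y_t$ gives

$$y_t-u_t=\theta_t\big[r_t(z_{t-1}-w_*)+(1-r_t)(w_{t-1}-w_*)\big].$$

Convexity of the squared norm and Lemma 2 now yield

$$\|y_t-u_t\|^2\le\theta_t^2r_t\|z_{t-1}-w_*\|^2+\theta_t^2(1-r_t)\|w_{t-1}-w_*\|^2,$$

$$F^{\gamma_t}(u_t)\le(1-\theta_t)F^{\gamma_t}(w_{t-1})+\theta_t\phi(w_*)-\theta_t(1-\theta_t)\frac{\lambda\gamma_t}{2\mu_t}\|w_{t-1}-w_*\|^2.$$

Insert both bounds into Lemma 3. The total coefficient of $\|w_{t-1}-w_*\|^2$ is

$$\frac{\theta_t\gamma_t}{2\mu_t}\big[\theta_t\gamma_t(1-r_t)-(1-\theta_t)\lambda\big]=\frac{\theta_t\gamma_t\lambda(t-1)}{2\mu_t}\Big[\frac3{4(t+1)}-\frac1{t+2}\Big]\le0.$$

The coefficient of $\|z_{t-1}-w_*\|^2$ is at most $\gamma_t\theta_t^2r_t/2=9\Lambda_{t-1}/(2W_t)$. Subtracting $\phi(w_*)$, multiplying by $W_t$ and taking expectations proves (5).

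Summing (5) and applying Lemma 4, we obtain

$$\mathbf E\,\phi(\hat w)-\phi(w_*)\le\frac{9\gamma\|w_0-w_*\|^2}{2W_T}+\frac1{W_T}\sum_{t=1}^TW_t\varepsilon_t+\frac{17\sigma^2}{\gamma_{T+1}}. \tag{6}$$

*Part (a).* Here $\gamma_t$ decreases, so $W_t\varepsilon_t\le W_t\sigma^2/(M\gamma_t)=\sigma^2t^2(t+1)^2/(M\gamma)$. Moreover,

$$\sum_{t=1}^Tt^2(t+1)^2=W_T\frac{3T^2+6T+1}{15}\le W_T\frac{(T+1)^2}5,\qquad\gamma_{T+1}\ge\frac\gamma{T+1}.$$

With $S=(T+1)^2/(5M)+17(T+1)$, the right side of (6) is therefore at most $9\gamma D^2/(2W_T)+\sigma^2S/\gamma$. The stated $\gamma$ minimizes this expression, and the minimum is

$$\sigma D\sqrt{\frac{18S}{W_T}}\le\sigma D\sqrt{\frac{18}{5MT}+\frac{306}{T^2}}\le\frac{2\sigma D}{\sqrt{MT}}+\frac{18\sigma D}T.$$

*Part (b).* Here $\gamma_t=\lambda(t-1)(t+2)/12$, so

$$\mu_t\ge\frac{\lambda t(t+1)}{12},\qquad\gamma_{t+1}-\gamma_t=\frac{\lambda(t+1)}6,\qquad\gamma_t+\gamma_{t+1}\le\frac{\lambda t(t+2)}6.$$

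It follows that

$$W_t\varepsilon_t\le\frac{12\sigma^2}\lambda\Big[\frac{t+2}t+\frac{(t+2)^2}{M(t+1)}\Big]\le\frac{\sigma^2}\lambda\Big[36+\frac{18(t+2)}M\Big].$$

The middle term of (6) is thus at most

$$\frac{\sigma^2}\lambda\cdot\frac{36+9(T+5)/M}{(T+1)(T+2)}\le\frac{\sigma^2}\lambda\Big[\frac{36}{T^2}+\frac{12}{MT}\Big],$$

where we used $3T(T+5)\le4(T+1)(T+2)$. The first term of (6) vanishes, and the last is at most $204\sigma^2/(\lambda T^2)$. □

## 3. PRACTICAL CONSIDERATIONS

### 3.1 Cost and Tuning

A round of Algorithm 1 has the same communication cost as a round of (3) and stores one additional vector. As in [12], the convex schedule needs $T$ and an estimate of $A/D$. The strongly convex schedule needs only $\lambda$, so the main loop can be stopped at any round. Like the theorem of [12], our analysis assumes that subproblems are solved exactly, but each subproblem now resides on one machine.

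### 3.2 Keeping the Data Between Rounds

Often each machine stores a fixed share of the data. Suppose that machine $m$ draws one independent mini-batch $I_m$ of size $b$ and uses it in every round, so that $N=Mb$. Let $\gamma=\sigma\sqrt M/D$ and $y_1=w_0$, and iterate

$$w_t=\frac{w_0+\sum_mp_{I_m}^\gamma(y_t)}{M+1},\qquad y_{t+1}=w_t+\frac{\sqrt{M+1}-1}{\sqrt{M+1}+1}(w_t-w_{t-1}). \tag{7}$$

The output is $\hat w=\mathrm{Finish}(w_T,\gamma)$, computed on fresh examples.

**THEOREM 2.** *Let Assumption 1 hold, and let $w_*$ minimize $\phi$ on $\Omega$ with $\|w_*-w_0\|\le D$. If $T\ge\sqrt{M+1}\,\ln\big(10(M+1)(M+2)\big)$, then*

$$\mathbf E\,\phi(\hat w)-\phi(w_*)\le\frac{21AD}{\sqrt{Mb}}.$$

**PROOF.** Put $\rho=\gamma/M$ and $\varepsilon=\sigma D/\sqrt M$, so that $\varepsilon=\sigma^2/\gamma=\rho D^2$. Write $f_m=\phi_{I_m}^\gamma$ and $F=F^\gamma$, and define on $\mathbb R^d$

$$H=F+\frac\rho2\|\cdot-w_0\|^2,\qquad\hat H=\frac1M\sum_mf_m+\frac\rho2\|\cdot-w_0\|^2.$$

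Both functions are $\rho$-strongly convex and $L'$-smooth with $L'=(M+1)\rho$. Let $H_*=\min H$ and $\hat x=\operatorname{argmin}\hat H$.

*Statistical error.* Let $x_m$ minimize $\hat H+(F-f_m)/M$. This point is independent of $I_m$. By Lemmas 1 and 2, the vector $\xi_m=\nabla f_m(x_m)-\nabla F(x_m)$ satisfies $\mathbf E\|\xi_m\|^2\le\sigma^2$. Since $\nabla\hat H(x_m)=\xi_m/M$, strong convexity gives $\|\hat x-x_m\|\le\|\xi_m\|/\gamma$. Smoothness of $F$ and convexity of $f_m$ then give

$$(F-f_m)(\hat x)\le(F-f_m)(x_m)+\frac{3\|\xi_m\|^2}{2\gamma}.$$

The first term on the right has mean zero. Averaging over $m$ and using $\mathbf E\hat H(\hat x)\le H_*$, we find

$$\mathbf EH(\hat x)-H_*\le3\varepsilon/2.$$

We also have $H_*\le\phi(w_*)+\varepsilon/2$, and $F\ge\phi(w_*)-\varepsilon/2$ by Lemma 1. Together these imply $\rho\,\mathbf E\|\hat x-w_0\|^2\le5\varepsilon$.

*Optimization error.* By Lemma 2, the update in (7) is $w_t=y_t-\nabla\hat H(y_t)/L'$. Hence (7) is Nesterov's method applied to $\hat H$, and [2, Theorem 3.18] gives

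$$\hat H(w_T)-\hat H(\hat x)\le\frac{L'+\rho}2\|w_0-\hat x\|^2e^{-T\sqrt{\rho/L'}}.$$

By strong convexity and the choice of $T$,

$$L'\,\mathbf E\|w_T-\hat x\|^2\le5\varepsilon(M+1)(M+2)e^{-T/\sqrt{M+1}}\le\varepsilon/2.$$

*Combining the two.* Smoothness, Young's inequality and $\|\nabla H(\hat x)\|^2\le2L'(H(\hat x)-H_*)$ give

$$H(w_T)-H_*\le2(H(\hat x)-H_*)+L'\|w_T-\hat x\|^2.$$

Therefore $\mathbf EF(w_T)\le\mathbf EH(w_T)\le\phi(w_*)+4\varepsilon$. Lemma 4 adds $17\varepsilon$. □

## 4. LOWER BOUNDS

### 4.1 Plain Averaging

We first show that no choice of penalties gives (3) a worst-case speedup.

**PROPOSITION 1.** *For all $A,D>0$ and $b,T\ge1$ there are linear losses on $\Omega=[0,D]$ that satisfy Assumption 1 and have the following property. For every $M$ and all positive $\gamma_1,\dots,\gamma_T$, the iterates (3) started at $w_0=0$ obey*

$$\mathbf E\,\phi(w_t)-\min_\Omega\phi\ge\frac{AD}{\sqrt{8bT}}\qquad\text{for all }t\le T.$$

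**PROOF.** Let a fraction $1/(2bT)$ of the losses equal $-A\sqrt{2bT}\,w$, and let the others be zero. The gradient variance is at most $A^2$, and $\phi(w)=-Aw/\sqrt{2bT}$. A machine that draws only zero losses returns $w_{t-1}$. The opposite event has probability at most $1/(2T)$, and the machine then returns at most $D$. Thus $\mathbf Ew_t\le\mathbf Ew_{t-1}+D/(2T)$, which gives $\mathbf Ew_t\le D/2$. □

Linear losses satisfy (2) trivially. The bound also holds for any fixed convex combination of the iterates, because $\phi$ is linear.

### 4.2 General Algorithms

We now allow arbitrary randomized algorithms of the following form. In each of $T$ rounds, each of $M$ machines holds a mini-batch of size $b$. The mini-batches are assigned independently of the algorithm and of the losses, but may depend on one another. This covers both fresh and stored data.

During a round, a machine makes up to $Q$ adaptive queries about the mini-batch $I$ that it holds. Here $Q$ is arbitrary but independent of the dimension. A query consists of weights $\alpha_i\ge0$ and a continuous function $r$ such that $r+\frac\lambda2(\sum_i\alpha_i)\|\cdot\|^2$ is strictly convex. The answer is

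$$\operatorname*{argmin}_{w\in\Omega}\Big[\sum_{i\in I}\alpha_i\phi_i(w)+r(w)\Big],$$

together with the values and gradients at this point of all the losses in $I$. After each round the machines share everything they know. The model includes local gradient steps, conservative subproblems, and subproblems with linear correction terms.

**THEOREM 3.** *Fix $A,D>0$ and $M,b,T,Q\ge1$, and let $k=\min\{b+1,\lceil\log_2(4MT)\rceil\}$. For every algorithm of this form there are differentiable convex losses on a ball of radius $D$ about $w_0=0$ that satisfy Assumption 1 and for which the output $\hat w\in\Omega$ obeys*

$$\mathbf E\,\phi(\hat w)-\min_\Omega\phi\ge\frac{AD}{8k\sqrt b\,T}.$$

*For each $\lambda>0$ there are likewise $\lambda$-strongly convex losses, on a ball of suitable radius, for which*

$$\mathbf E\,\phi(\hat w)-\min_\Omega\phi\ge\frac{A^2}{64k^2\lambda bT^2}.$$

**PROOF.** *The instance.* Put

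$$K=kT,\qquad c=\frac A{2\sqrt{bK}},\qquad a=\frac c{\sqrt{K+1}}\ge\frac A{\sqrt{8b}\,K}.$$

If $\lambda>0$, take the radius to be $D=a/\lambda$. Let $\delta=aD/(4c(3K+1))$. Let $\psi$ vanish on $(-\infty,2\delta]$, and let $\psi'$ rise linearly from $0$ to $1$ on $[2\delta,3\delta]$ and equal $1$ afterwards. Then $\psi$ is convex and nonnegative, and $\psi(s)\ge s-3\delta$.

Draw a uniformly random orthonormal system $e_1,\dots,e_{K+1}$ in $\mathbb R^d$, and write $x_j=\langle e_j,w\rangle$. For $n$ any multiple of $2b$, define

$$\phi_i(w)=\frac\lambda2\|w\|^2-cx_1+2bc\sum_{\substack{1\le j\le K\\ j\equiv i\ (\mathrm{mod}\ 2b)}}\psi(x_j-x_{j+1}).$$

We call the $j$-th summand *link $j$*. The links of one loss involve disjoint coordinates, and each link occurs in a fraction $1/(2b)$ of the losses. The gradient variance is therefore at most $(2bc)^2\cdot2K/(2b)=A^2$. The average loss is

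$$\phi(w)=\frac\lambda2\|w\|^2-cx_1+c\sum_{j=1}^K\psi(x_j-x_{j+1}).$$

At the point $D\sum_je_j/\sqrt{K+1}$ it equals $\lambda D^2/2-aD$. If $|x_{K+1}|\le\delta$, then $\psi(s)\ge s-3\delta$ gives $\phi(w)\ge-c\delta(3K+1)=-aD/4$. Hence

$$|x_{K+1}|\le\delta\quad\Longrightarrow\quad\phi(w)-\min_\Omega\phi\ge\frac{3aD}4-\frac{\lambda D^2}2. \tag{8}$$

*Every machine misses a link.* Associate with round $t$ the block of links $(t-1)k+1,\dots,tk$. If $k=b+1$, no mini-batch contains the whole block. Otherwise the block consists of $k$ distinct residue classes, and a mini-batch contains all of them with probability at most $b^k(2b)^{-k}\le1/(4MT)$.

So with probability at least $3/4$, for every $t$ and $m$, machine $m$ misses some link $j_{t,m}$ of block $t$ during round $t$. Condition on such mini-batches and on the internal randomness of the algorithm. The system $(e_j)$ is still uniformly distributed.

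*A truncated run.* Run the algorithm, but answer the queries of machine $m$ in round $t$ after deleting all links with index above $j_{t,m}$. Its remaining losses depend only on $e_1,\dots,e_{j_{t,m}}$. By induction, everything learned in earlier rounds depends only on $e_1,\dots,e_{(t-1)k}$. Hence each point returned to this machine is a function of $e_1,\dots,e_{j_{t,m}}$, and the final output is a function of $e_1,\dots,e_K$.

Suppose that $w\in\Omega$ is a function of $e_1,\dots,e_j$ and that $l>j$. Given these vectors, $e_l$ is uniform on the unit sphere of their orthogonal complement. Thus $\mathbf E\langle w,e_l\rangle^2\le D^2/(d-K)$. Choose $d$ so large that

$$\frac{(MTQ+1)(K+1)D^2}{(d-K)\delta^2}\le\frac13.$$

By Markov's inequality and a union bound, the following holds with probability at least $2/3$. Every point returned to machine $m$ in round $t$ has $|x_l|\le\delta$ for all $l>j_{t,m}$, and the final output has $|x_{K+1}|\le\delta$.

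*Comparison with the true run.* On this event, every deleted link has value and gradient zero at the corresponding returned point. The true query objective is everywhere at least the truncated one, and the two agree at that point. The point is therefore also the unique true minimizer, and the reported values and gradients are correct. By induction over the queries, the two runs coincide.

Consequently the true output satisfies the premise of (8) with probability at least $\frac34\cdot\frac23=\frac12$. Its expected error is at least $3aD/8$ if $\lambda=0$, and at least $a^2/(8\lambda)$ if $\lambda>0$. The lower bound on $a$ gives the stated values on average over $(e_j)$, and hence for some fixed system. □

### 4.3 Number of Rounds

The first terms of Theorem 1 match the classical statistical lower bounds, whose proof we recall. Suppose that $N$ examples are drawn in total. On $[-D,D]$, let a fraction $1/(2N)$ of the losses equal $\pm A\sqrt{2N}\,w$, with one common random sign, and let the others be zero. With probability at least $1/2$ the sign is never observed, so the expected error is at least $AD/\sqrt{8N}$. Adding $\lambda w^2/2$ to every loss and taking $\Omega=\mathbb R$ gives $A^2/(8\lambda N)$.

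If $T\ge M$, these bounds match Theorem 1 up to constants. If $T<M$, then $k\le3+2\log_2M$. Theorem 3 then matches the second terms up to factors $\mathcal O(\log M)$ and $\mathcal O(\log^2M)$, respectively.

For $M\ge2$, the number of rounds needed to reach error $\mathcal O(AD/\sqrt N)$ is therefore as follows.

| Data | Sufficient | Necessary |
|---|---|---|
| Fresh in each round, $N=MbT$ | $M$ | $\Omega(M/\log^2M)$ |
| Stored, $N=Mb$ | $\mathcal O(\sqrt M\log M)$ | $\Omega(\sqrt M/\log M)$ |

The finishing stage needs no communication. If its examples are charged as rounds in the model of Section 4.2, it adds at most $\ell$ rounds, and at most two when $b\ge2\ell$.

## 5. RELATED WORK AND DISCUSSION

The conservative mini-batch update that we build on is that of [12], whose Lemmas 1 and 2 give the first inequality of our Lemma 1. Sharper and accelerated analyses appear in [3, 16, 21]. Their speedup guarantees concern a subproblem posed on the pooled mini-batch and assume Lipschitz continuity or smoothness.

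It is known that averaging proximal points is a gradient step on an average of Moreau envelopes. This fact underlies the proximal average method [20], the description of the fixed points of federated proximal methods in [14], and the extrapolation scheme of [11]. Lemma 2 is standard, and our momentum argument follows the pattern of [8, 9].

The closest algorithm is that of Woodworth et al. [19], who accelerate on the envelopes of individual examples and pay a smoothing error of order $G^2/\gamma$. We take the envelope of a whole local mini-batch and compare it with the envelope of $\phi$. Together with the finishing stage, this lowers the error to order $A^2/(b\gamma)$.

Envelopes serve as potential functions in [6], and with a changing parameter in [4, 7]. The stability argument in Theorem 2 is in the tradition of [15]. Bounds of this kind under bounded variance appear in [13].

Theorem 3 combines chain functions split among machines [1] with the flat links and random rotations of [18]. The idea that $M$ machines advance only about $\log M$ links per round comes from Woodworth, Bullins, Shamir and Srebro [17]. Their stochastic gradients need not be gradients of convex losses, and in their model parallelism stops helping as the smoothness constant grows. Our bound holds for independently sampled convex losses with exact local solves, and Theorem 1 shows that parallelism does help in this setting.

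Our optimality statements concern the class defined by Assumption 1, in unrestricted dimension. The hard losses have large smoothness constants, and their Lipschitz constants can be much larger than $A$ when $b\gg kT$. For smooth and well-conditioned losses, the methods of [10, 16, 22] can use fewer rounds. We have not closed the logarithmic gaps, and we have not analyzed inexact local solvers or evaluated the method empirically.

**Conclusion.** Plain averaging of conservative updates can lose the whole benefit of parallelism. With momentum and a short local finishing stage, it attains the optimal statistical rate under convexity and bounded variance alone. The number of communication rounds then depends only on the number of machines, and it is optimal up to logarithmic factors.

## 6. REFERENCES

[1] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *NIPS*, 2015.

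[2] S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 8(3–4), 2015.

[3] K. Chadha, G. Cheng, and J. C. Duchi. Accelerated, optimal, and parallel: Some results on model-based stochastic optimization. arXiv:2101.02696, 2021.

[4] L. Condat and P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.

[5] A. Cotter, O. Shamir, N. Srebro, and K. Sridharan. Better mini-batch algorithms via accelerated gradient methods. In *NIPS*, 2011.

[6] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29(1), 2019.

[7] B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

[8] O. Güler. New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, 2(4), 1992.

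[9] G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 133, 2012.

[10] J. D. Lee, Q. Lin, T. Ma, and T. Yang. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. *Journal of Machine Learning Research*, 18, 2017.

[11] H. Li, K. Acharya, and P. Richtárik. The power of extrapolation in federated learning. In *NeurIPS*, 2024.

[12] M. Li, T. Zhang, Y. Chen, and A. J. Smola. Efficient mini-batch training for stochastic optimization. In *KDD*, 2014.

[13] H. Liu and J. Tong. Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming. arXiv:2401.00664, 2024.

[14] R. Pathak and M. J. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. In *NeurIPS*, 2020.

[15] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11, 2010.

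[16] J. Wang, W. Wang, and N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. In *COLT*, 2017.

[17] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. In *COLT*, 2021.

[18] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.

[19] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. In *NeurIPS*, 2018.

[20] Y. Yu. Better approximation and faster algorithm using the proximal average. In *NIPS*, 2013.

[21] X.-T. Yuan and P. Li. Sharper analysis for minibatch stochastic proximal point methods: Stability, smoothness, and deviation. arXiv:2301.03125, 2023.

[22] Y. Zhang and L. Xiao. DiSCO: Distributed optimization for self-concordant empirical loss. In *ICML*, 2015.

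## APPENDIX

In the first two proofs we write $h(w)=\phi_I(w)+\frac\gamma2\|w-y\|^2$ and $p=p_I^\gamma(y)$. Strong convexity gives

$$h(w)\ge h(p)+\frac\mu2\|w-p\|^2\qquad\text{for all }w\in\Omega. \tag{9}$$

**PROOF OF LEMMA 1.** Let $\bar p=\bar p^\gamma(y)$. By optimality there is $g\in\partial\phi(\bar p)$ with $\langle g+\gamma(\bar p-y),w-\bar p\rangle\ge0$ for all $w\in\Omega$. Take $g_i$ as in Assumption 1 and set $\xi=\frac1s\sum_{i\in I}g_i-g$. The $g_i$ do not depend on $I$, so $\mathbf E\|\xi\|^2\le A^2/s$.

The vector $g+\xi+\gamma(\bar p-y)$ is a subgradient of $h$ at $\bar p$. Therefore

$$h(p)\ge h(\bar p)+\langle\xi,p-\bar p\rangle+\frac\mu2\|p-\bar p\|^2. \tag{10}$$

Adding (9) at $w=\bar p$ gives $\|p-\bar p\|\le\|\xi\|/\mu$, which proves the first claim. Completing the square in (10) gives

$$h(\bar p)-\frac{\|\xi\|^2}{2\mu}\le h(p)\le h(\bar p).$$

The second claim follows because $h(p)=\phi_I^\gamma(y)$ and $\mathbf Eh(\bar p)=\phi^\gamma(y)$. □

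**PROOF OF LEMMA 2.** For $w\in\Omega$, expanding the square gives

$$\phi_I(w)+\frac\gamma2\|w-u\|^2=h(w)+\gamma\langle y-p,u-y\rangle-\gamma\langle w-p,u-y\rangle+\frac\gamma2\|u-y\|^2.$$

Taking $w=p$ proves the upper bound. For the lower bound, use (9) together with

$$\frac\mu2\|w-p\|^2-\gamma\langle w-p,u-y\rangle\ge-\frac{\gamma^2}{2\mu}\|u-y\|^2.$$

Then minimize over $w$ and note that $\gamma-\gamma^2/\mu=\lambda\gamma/\mu$. □

**PROOF OF LEMMA 3.** Let $J$ be a further independent mini-batch of size $b$. Put

$$p_J=p_J^\gamma(y),\qquad\bar w=\mathbf Ep_J,\qquad V=\mathbf E\|p_J-\bar w\|^2.$$

Lemma 1 gives $V\le\sigma^2/\mu^2$. The average $w$ has mean $\bar w$ and variance $V/M$, and is independent of $J$. Using $p_J$ as a feasible point in the definition of $\phi_J^{\gamma'}(w)$, we get

$$\mathbf EF^{\gamma'}(w)\le\mathbf E\phi_J(p_J)+\frac{\gamma'}2\Big(V+\frac VM\Big).$$

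By the definition of $F^\gamma(y)$, followed by the lower bound of Lemma 2 averaged over $J$,

$$\begin{aligned}\mathbf E\phi_J(p_J)&=F^\gamma(y)-\frac\gamma2\|\bar w-y\|^2-\frac\gamma2V\\&\le F^\gamma(u)-\gamma\langle y-\bar w,u-y\rangle-\frac{\lambda\gamma}{2\mu}\|u-y\|^2-\frac\gamma2\|\bar w-y\|^2-\frac\gamma2V\\&=F^\gamma(u)+\frac{\gamma^2}{2\mu}\|u-y\|^2-\frac\gamma2\|\bar w-u\|^2-\frac\gamma2V.\end{aligned}$$

Finally, $\|\bar w-u\|^2=\mathbf E\|w-u\|^2-V/M$. The terms containing $V$ add up to $\frac V2\big[\gamma'-\gamma+(\gamma+\gamma')/M\big]$, and the bound on $V$ completes the proof. □

**PROOF OF LEMMA 4.** Let $v_0=x$, $c_j=cq_j$ and $\bar v_j=\bar p^{c_j}(v_{j-1})$. For $j<\ell$, using $\bar v_j$ as a feasible point gives

$$\phi^{c_{j+1}}(v_j)\le\phi(\bar v_j)+\frac{c_{j+1}}2\|v_j-\bar v_j\|^2\le\phi^{c_j}(v_{j-1})+\frac{c_{j+1}}2\|v_j-\bar v_j\|^2.$$

Apply Lemma 1 conditionally on $v_{j-1}$. Since $q_{j+1}/q_j^2=2^{5-2j}$, the last term has expectation at most

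$$\frac{c_{j+1}}2\cdot\frac{2^j\sigma^2}{c_j^2}=\frac{2^{4-j}\sigma^2}c.$$

Summing over $j<\ell$ and using $c_1=c$, we obtain $\mathbf E\phi^{c_\ell}(v_{\ell-1})\le\phi^c(x)+16\sigma^2/c$.

For the last step write $J=J_\ell$. The function $\phi-\phi_J$ is $\kappa A$-Lipschitz on $\Omega$. By optimality of $v_\ell$,

$$\begin{aligned}\phi(v_\ell)&=\phi_J(v_\ell)+(\phi-\phi_J)(v_\ell)\\&\le\phi_J(\bar v_\ell)+\frac{c_\ell}2\|\bar v_\ell-v_{\ell-1}\|^2+(\phi-\phi_J)(\bar v_\ell)+\kappa A\|v_\ell-\bar v_\ell\|\\&=\phi^{c_\ell}(v_{\ell-1})+\kappa A\|v_\ell-\bar v_\ell\|.\end{aligned}$$

By Lemma 1 and $q_\ell\ge2\kappa b$, the last term has expectation at most $\kappa A^2/c_\ell\le\sigma^2/(2c)$. Lemma 1 also gives $\phi^c(x)\le F^c(x)+\sigma^2/(2c)$. The three error terms sum to $17\sigma^2/c$. □
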